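# Lossless Multiclass Losses with Integer Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

The Q-loss of Nock & Williamson (2019) is a binary proper loss whose mirror update is exact in integer arithmetic. We ask whether such losses exist for more than two classes, and how closely they can resemble the log loss. We give a closed-form Q-loss for any number of classes. We then construct twice differentiable lossless losses whose inverse links approximate softmax to any accuracy, uniformly over all scores. Two derivatives is the limit: no symmetric lossless loss has a third. Finally, the new Q-loss yields exact multiclass boosting with an error bound independent of the number of classes.

## 1 Table of contents

- Section 2: Introduction
- Section 3: Definitions and results
- Section 4: Proof of Theorem 1 (the multiclass Q-loss)
- Section 5: Proof of Theorem 2 (lossless approximation of softmax)
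- Section 6: Proof of Theorem 3 (no third derivative)
- Section 7: Proof of Theorem 4 (boosting)

## 2 Introduction

A mirror update converts probabilities to scores, moves the scores, and converts back. For the log loss, this takes logarithms and exponentials. Nock & Williamson (2019) found a strictly proper, twice differentiable binary loss for which it takes only rational operations. Their link is piecewise of the form $(az+b)/(cz+d)$, so inverting it is easy. With three or more classes, we need the gradient of a convex function of several variables to be piecewise rational *in both directions*.

The familiar replacements for softmax do not have this property. Normalizing a positive piecewise rational function of each score (de Brébisson & Vincent, 2016; Prieto et al., 2025) gives a map that is not a gradient. Sparsemax (Martins & Astudillo, 2016) and the piecewise linear soft-max of Epasto et al. (2020) assign zero probabilities, from which the scores cannot be recovered. General theories of multiclass losses (Williamson et al., 2016; Blondel et al., 2020; Lam et al., 2023) supply many canonical links but do not address exact inversion. To our knowledge, no loss with the required properties was known even for three classes.

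Several of our ingredients have a history elsewhere. Functions with birational gradients are studied in algebraic geometry (Dolgachev, 2000). The link in Theorem 1 turns out to be the serial cost sharing formula of Moulin & Shenker (1992) for the cost $c\mapsto -1/c$, up to an additive constant. Our main tool imitates the functional calculus of symmetric matrices, on the perfectly centred polytopes of Broadie (1985) and Fukuda & Weibel (2007). Theorem 2 smooths a divisor method of apportionment (Balinski & Young, 1982).

## 3 Definitions and results

Fix $k\ge2$. Let $\Delta\subset\mathbb R^k$ be the open probability simplex, $u$ its centre, and $V\doteq\{z:\sum_i z_i=0\}$.

A *potential* is a differentiable convex function $F:\mathbb R^k\to\mathbb R$ such that $F(z+c\mathbf 1)=F(z)+c$ and $\sigma\doteq\nabla F$ maps $V$ bijectively onto $\Delta$. The inverse $\psi:\Delta\to V$ is the *canonical link*. The partial losses and the pointwise Bayes risk are
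$$\ell_y(p)\doteq F(\psi(p))-\psi_y(p),\qquad \underline L(p)\doteq F(\psi(p))-\langle p,\psi(p)\rangle .$$
The loss is strictly proper on $\Delta$, because $\psi(p)$ is the unique minimizer of $F-\langle p,\cdot\rangle$ on $V$. Legendre duality gives $\nabla\underline L=-\psi$ along $V$. Throughout, "loss" means a loss of this form. Its mirror update is
$$z\diamond p\doteq\sigma(\psi(p)-z).$$

A map is *exact* if it is computed by a finite decision tree using $+,-,\times,/$, comparisons and rational constants. We call a loss:

- *lossless* if $\sigma$ and $\psi$ are exact, in which case $\diamond$ is exact;
- *symmetric* if $F$ is invariant under permutations of the classes;
- *regular* if $F$ is $C^2$ with positive definite Hessian on $V$, in which case $\underline L$ is also $C^2$.

**Theorem 1** *For $z_1\ge\dots\ge z_k$, define*
$$s_j\doteq1+\sum_{i<j}(z_i-z_j),\qquad F^Q(z)\doteq z_1-\sum_{j=2}^k\frac{\log s_j}{j(j-1)},\tag{1}$$
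*and extend $F^Q$ by symmetry. Then $F^Q$ is the potential of a regular, symmetric, lossless loss.*

*The vector $p\doteq\sigma^Q(z)$ is sorted like $z$. With $c_j\doteq\sum_i\min(p_i,p_j)$, we have $c_j=1/s_j$ and*
$$p_k=\frac1{ks_k},\qquad p_j-p_{j+1}=\frac{z_j-z_{j+1}}{s_js_{j+1}},\qquad z_j-z_{j+1}=\frac{p_j-p_{j+1}}{c_jc_{j+1}}.\tag{2}$$
*The Hessian of $F^Q$ on $V$ has eigenvalues $c_2^2,\dots,c_k^2$, and*
$$\underline L^Q(p)=\sum_{j=2}^k\frac{\log c_j+1-c_j}{j(j-1)}.\tag{3}$$

Each direction therefore costs one sort and $O(k)$ operations. For example, the scores $(2,1,0)$ correspond to the probabilities $(17,5,2)/24$. For $k=2$, (3) is the Bayes risk of Nock & Williamson with their parameters $\varrho=\varepsilon=1/2$. As in their work, logarithms occur in the value of the loss but never in the update.

Call a loss *separable* if $\psi_i(p)-\psi_j(p)=g(p_i)-g(p_j)$ for some continuous, strictly increasing $g:(0,1)\to\mathbb R$. The log loss is the case $g=\log$, and its inverse link is softmax.

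**Theorem 2** *Let $\sigma^g$ be the inverse link of a separable loss. For every integer $N\ge1$, there is a regular, symmetric, lossless loss whose inverse link $\sigma^N$ satisfies*
$$\sup_{z\in\mathbb R^k}\ \tfrac12\|\sigma^N(z)-\sigma^g(z)\|_1\le\frac k{N+1}.\tag{4}$$
*Its link and inverse link each take $O(k^2N^2)$ operations. Up to additive constants, its partial losses converge to those of the separable loss as $N\to\infty$, uniformly on compact subsets of $\Delta$.*

The approximation is made once, in the choice of the loss. All later updates are exact mirror updates for that loss. The smoothness in both theorems is optimal.

**Theorem 3** *Suppose that a loss has an exact mirror update, and that it is symmetric or $k=2$. Then neither $F$ nor $\underline L$ is three times differentiable everywhere.*

*For $k=2$, the inverse link is piecewise Möbius. If it is symmetric and has two pieces, it is the binary Q-link for some $\varrho>0$.*

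We last turn to boosting. Take a sample $(x_i,y_i)_{i\le m}$ and weak classifiers with values in $\{1,\dots,k\}$. Fix $\gamma\in(0,1]$ and $B\doteq\lceil3/\gamma\rceil$. Let $v_{ti}\in\mathbb N^k$ count the votes of $h_1,\dots,h_t$ on $x_i$. Let $H_t$ be their plurality vote, with ties counted as errors.

At round $t\ge0$, the booster computes $p_{ti}\doteq\sigma^Q(v_{ti}/B)$ and requests $h_{t+1}$ such that
$$\sum_i\sum_{l\ne y_i}p_{ti,l}\big([\![h_{t+1}(x_i)=y_i]\!]-[\![h_{t+1}(x_i)=l]\!]\big)\ge\gamma\sum_i\sum_{l\ne y_i}p_{ti,l}.\tag{5}$$
This is the weak learning condition of AdaBoost.MR (Schapire & Singer, 1999; Mukherjee & Schapire, 2013).

**Theorem 4** *Under (5), the training errors satisfy*
$$\frac1T\sum_{t=0}^{T-1}\mathrm{err}(H_t)\le\frac{16\log(1+\gamma T)}{\gamma^2T}.$$
*For $t\le T$, the coordinates of each $p_{ti}$ have a common denominator at most $k(B+T)^k$.*

## 4 Proof of Theorem 1

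### 4.1 Comments on the one-versus-rest construction

The first candidate is to add up the binary Q-risks of the $k$ classes. This gives a separable loss with $g(a)=2-1/a$ for $a\le1/2$. It is not lossless: for $k=3$, the scores $(1,0,0)$ correspond to
$$p=\big(\sqrt2-1,\ 1-1/\sqrt2,\ 1-1/\sqrt2\big).$$
The constraint $\sum_ip_i=1$ couples the coordinates. We avoid this by applying the binary link in orthogonal coordinates of $V$ that depend on the point. We build them for a class of polytopes, since Theorem 2 needs more than the simplex.

### 4.2 Detailed proof

Let $P\subset\mathbb R^D$ be a polytope of dimension $d\ge1$ with direction space $E$, and let $o$ be a point in its relative interior. For a nonempty face $G$, let $b_G$ be the orthogonal projection of $o$ on the affine hull of $G$. Assume that $P$ is *perfectly centred*, meaning that every $b_G$ lies in the relative interior of $G$.

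For a complete flag of faces $P=G_0\supset G_1\supset\dots\supset G_d$, put
$$b_j\doteq b_{G_j},\qquad e_j\doteq b_j-b_{j-1}.$$
The vector $e_j$ is nonzero, parallel to $G_{j-1}$ and orthogonal to $G_j$. Hence $e_1,\dots,e_d$ is an orthogonal basis of $E$. The projector $\Pi_j$ on the span of $e_1,\dots,e_j$ depends only on $G_j$, since this span is the orthogonal complement in $E$ of the directions of $G_j$.

The points $b_G$ define a barycentric subdivision of $P$. Thus each $x\in E$ has a unique expression $x=\sum_G\lambda_G(b_G-o)$, with $\lambda\ge0$ supported on a chain of proper faces. Extending this chain to a flag gives
$$x=\sum_{j=1}^dr_je_j,\qquad r_j=\sum_{G\subseteq G_j}\lambda_G,\qquad r_1\ge\dots\ge r_d\ge r_{d+1}\doteq0.\tag{6}$$
The point $o+x$ is in the relative interior of $P$ exactly when $r_1<1$.

For a continuous $\varphi$ with $\varphi(0)=0$, let $\Phi(r)\doteq\int_0^r\varphi$ and define
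$$\varphi[x]\doteq\sum_j\varphi(r_j)e_j,\qquad F_\varphi(x)\doteq\sum_j\|e_j\|^2\Phi(r_j).\tag{7}$$
We extend both to $\mathbb R^D$ by first projecting orthogonally on $E$.

**Lemma 5** *The quantities in (7) do not depend on the chosen flag. Furthermore:*

*(i) If $\chi$ is continuous and nondecreasing with $\chi(0)=0$, then $\varphi[\chi[x]]=(\varphi\circ\chi)[x]$.*

*(ii) If $\varphi$ is $C^1$, then $F_\varphi$ is $C^2$ with gradient $\varphi[\cdot]$. Its Hessian has eigenvalue $\varphi'(r_j)$ along $e_j$.*

*(iii) If $\varphi$ is nondecreasing with values in $[0,1]$, then $o+\varphi[x]\in P$. If $\varphi$ is an increasing bijection $[0,\infty)\to[0,1)$, then $o+\varphi[\cdot]$ maps $E$ bijectively onto the relative interior of $P$, with inverse $p\mapsto\varphi^{-1}[p-o]$.*

**Proof** Let $H(x)\doteq\sum_j\varphi'(r_j)(\Pi_j-\Pi_{j-1})$ when $\varphi$ is $C^1$. Summation by parts gives
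$$\begin{aligned}
F_\varphi(x)&=\sum_j\big(\Phi(r_j)-\Phi(r_{j+1})\big)\|b_j-o\|^2,\\
\varphi[x]&=\sum_j\big(\varphi(r_j)-\varphi(r_{j+1})\big)(b_j-o),\\
H(x)&=\varphi'(0)\Pi_d+\sum_j\big(\varphi'(r_j)-\varphi'(r_{j+1})\big)\Pi_j .
\end{aligned}\tag{8}$$
Here $\Pi_d$ is the projector on $E$. The $j$th term of each sum vanishes unless $\lambda_{G_j}>0$, and in that case $G_j$, $r_j$ and $r_{j+1}$ are determined by $x$. So all three quantities are independent of the flag. They are continuous on each of the finitely many closed flag cones, and therefore continuous on $E$.

On each cone, $\varphi[\cdot]$ is the gradient of $F_\varphi$, and $H$ is the derivative of $\varphi[\cdot]$. Any segment splits into finitely many segments, each contained in a cone. Integrating along these shows that both derivative identities hold globally, which proves (ii).

For (i), $\chi[x]$ lies in the same cone as $x$ and has coordinates $\chi(r_j)$. For (iii), (8) expresses $o+\varphi[x]$ as a convex combination of $b_0,\dots,b_d$, with weight $1-\varphi(r_1)$ on $b_0=o$. The bijection follows from (i) and the criterion $r_1<1$. ■

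**Lemma 6** *Let $P$ be the convex hull of the permutations of a nonconstant vector of $\mathbb Q^D$, and let $o$ be the average of its vertices. Then $P$ is perfectly centred, and $\varphi[\cdot]$ is exact whenever $\varphi$ is. For a 0/1 vector, it takes $O(D^2)$ operations and at most $D$ evaluations of $\varphi$.*

**Proof** A face $G$ is the set of maximizers of some $\langle a,\cdot\rangle$. Group the coordinates into blocks on which $a$ is constant, using one block for each value. By the rearrangement inequality, the block sums are constant on $G$.

Permutations within blocks preserve $G$ and $o$. Hence both $b_G$ and the average of the vertices of $G$ are constant on blocks. They have the same block sums, so they coincide. In particular, $b_G$ is rational and lies in the relative interior of $G$.

To compute (6), start with $G=P$. While $x\neq0$, do the following.

1. Find $r>0$ such that $b_G+x/r$ is on the relative boundary of $G$, and let $G'$ be the smallest face containing this point.
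2. Add $\varphi(r)(b_{G'}-b_G)$ to the output.
3. Replace $x$ by $x'\doteq x-r(b_{G'}-b_G)$, and $G$ by $G'$.

Since $b_{G'}+x'/r\in G'$, the new residual is parallel to $G'$ and the next value of $r$ is no larger. The loop therefore produces (6), with equal coefficients grouped, in at most $D$ steps. For a 0/1 vector, the only inequalities defining $P$ say that each coordinate is in $[0,1]$, so each step takes $O(D)$ operations. ■

Now let $P$ be the closed simplex and $o=u$. For $z_1\ge\dots\ge z_k$, use the flag that removes classes $k,k-1,\dots,2$ in turn. Its vectors $e_1,\dots,e_{k-1}$ are $f_k,\dots,f_2$, where $f_j$ is the uniform distribution on $\{1,\dots,j-1\}$ minus the uniform distribution on $\{1,\dots,j\}$. We have
$$\|f_j\|^2=\frac1{j(j-1)},\qquad R_j(z)\doteq\frac{\langle z,f_j\rangle}{\|f_j\|^2}=\sum_{i<j}(z_i-z_j).\tag{9}$$
With $R_1\doteq0$, we get $R_{j+1}-R_j=j(z_j-z_{j+1})$. The cone of this flag is thus the set of sorted vectors of $V$, and $\varphi[z]=\sum_j\varphi(R_j(z))f_j$.

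Choose $\varphi(r)\doteq r/(1+r)$, so that $\Phi(r)=r-\log(1+r)$. Since
$$\sum_j\|f_j\|^2R_j(z)=\Big\langle z,\sum_jf_j\Big\rangle=z_1-\langle u,z\rangle,$$
we have $F^Q=\langle u,\cdot\rangle+F_\varphi$. By Lemma 5, this is a regular potential with Hessian eigenvalues $\varphi'(R_j)=1/s_j^2$.

Moreover, $p=u+\varphi[z]$ is sorted and $R_j(p)=1-1/s_j$. Directly from (9), $R_j(p)=1-c_j$, so $c_j=1/s_j$. The identities $c_k=kp_k$ and
$$j(p_j-p_{j+1})=\frac1{s_j}-\frac1{s_{j+1}}=\frac{j(z_j-z_{j+1})}{s_js_{j+1}}$$
give (2), and hence losslessness. Finally,
$$\underline L^Q(p)=\sum_j\|f_j\|^2\big(\Phi(R_j(z))-R_j(z)\varphi(R_j(z))\big),$$
and $\Phi(r)-r\varphi(r)=\varphi(r)-\log(1+r)$. This gives (3) and proves Theorem 1. ■

**Remark:** with the same $\varphi$, Lemmata 5 and 6 give a $C^2$ convex function with an exact, exactly invertible gradient onto the relative interior of any of these polytopes. This covers top-$n$ selection, generated by a 0/1 vector, and ranking, generated by $(1,\dots,D)$.

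## 5 Proof of Theorem 2

### 5.1 The construction

We share $N$ units of mass among the classes by smoothly selecting the $N$ largest of the numbers $z_i-\theta_n$. One further unit is spread over all classes. The inverse of a sum of exact maps is usually not exact, so the two parts have to be matched.

Extend $g$ to $0$ and $1$ by its limits, which may be infinite. Choose rationals $\theta_1,\dots,\theta_N$ and $\rho>0$ with
$$g\Big(\frac{n-1}N\Big)<\theta_n<\theta_n+\rho<g\Big(\frac nN\Big).\tag{10}$$
In particular, $\theta_{n+1}-\theta_n>\rho$. Put $W\doteq\theta_N-\theta_1+\rho$ and $\kappa\doteq1/(2kW)$, and define
$$\omega(r)\doteq\begin{cases}\dfrac{(1+\kappa\rho)^2r}{\kappa\rho^2+r}&r\le\rho,\\[2mm]1+\kappa r&r\ge\rho,\end{cases}\qquad
\chi(r)\doteq\begin{cases}\kappa r&\kappa r\le\frac12,\\[1mm]1-\dfrac1{4\kappa r}&\kappa r\ge\frac12.\end{cases}$$
Both functions are $C^1$, with $\omega'\ge\kappa$ and $\chi'>0$, and $\omega^{-1}$ is exact. In this section,
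$$\varphi(r)\doteq\omega(r)-\kappa r.$$
This function is $C^1$ and nondecreasing, vanishes at $0$, and equals $1$ on $[\rho,\infty)$.

Let $P\doteq\{q\in[0,1]^{k\times N}:\sum_{i,n} q_{in}=N\}$, with centre $o$ having all entries $1/k$. Lemma 6 applies to $P$. Brackets on arrays refer to $P$, and brackets on $k$-vectors refer to the simplex. Define
$$X(z)_{in}\doteq z_i-\theta_n,\qquad q\doteq o+\varphi[X(z)]\in P,\qquad\mu_i\doteq\sum_nq_{in},$$
$$\sigma^N(z)\doteq\frac{\mu+u+\chi[z]}{N+1}.\tag{11}$$

By Lemma 5, $\mu$ is the gradient of the symmetric convex $C^2$ function $M(z)\doteq\langle o,X(z)\rangle+F_\varphi(X(z))$. Hence $\sigma^N$ is the gradient of
$$F^N\doteq\frac{M+\langle u,\cdot\rangle+F_\chi}{N+1}.$$
This function is symmetric and $C^2$, has positive definite Hessian on $V$, and satisfies $F^N(z+c\mathbf1)=F^N(z)+c$. By Lemma 6, $\sigma^N$ is exact and takes $O(k^2N^2)$ operations. It remains to invert it and to prove the approximation.

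### 5.2 Detailed proof

**Lemma 7** *Each row of $q$ consists of ones, then at most one fractional entry, then zeros. If $\mu_i>0$ and $j\ne i$, then*
$$z_j-z_i<\theta_{\lfloor\mu_j\rfloor+1}+\rho-\theta_{\lceil\mu_i\rceil}\le W.\tag{12}$$

**Proof** Write $X\doteq X(z)$. We first show that for any two positions $\alpha,\alpha'$ of the array,
$$q_\alpha>0\ \text{ and }\ q_{\alpha'}<1\quad\Longrightarrow\quad X_{\alpha'}-X_\alpha<\rho.\tag{13}$$
Decompose the projection of $X$ as in (6), and let $J$ be the number of coefficients $r_l\ge\rho$. By (8), $q$ is a convex combination of $b_J,\dots,b_d$. So $q\in G_l$ for all $l\le J$.

On such a face, coordinate $\alpha$ is not identically $0$ and coordinate $\alpha'$ is not identically $1$. By symmetry, $b_l$ takes a common value on the coordinates that are neither identically $0$ nor identically $1$ on $G_l$. Thus $(b_l)_{\alpha'}\le(b_l)_\alpha$ for $l\le J$. Projection changes all entries of $X$ by the same constant, so
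$$X_{\alpha'}-X_\alpha=\sum_l(r_l-r_{l+1})\big((b_l)_{\alpha'}-(b_l)_\alpha\big)\le r_{J+1}<\rho.$$

Since $X_{in}-X_{i,n+1}>\rho$, (13) shows that $q_{i,n+1}>0$ forces $q_{in}=1$. This gives the shape of the rows. If $\mu_i>0$, then $\mu_j<N$. Applying (13) to $\alpha=(i,\lceil\mu_i\rceil)$ and $\alpha'=(j,\lfloor\mu_j\rfloor+1)$ gives (12). ■

The next two lemmata factor $\sigma^N$ into two exactly invertible maps.

**Lemma 8** *The map $z\mapsto\zeta\doteq\kappa z+\mu$ is a bijection from $V$ onto $Nu+V$. Its inverse is exact and takes $O(k^2N^2)$ operations.*

**Proof** On $V$, the map $z\mapsto\zeta-Nu$ is the gradient of the strongly convex function $M+\kappa\|\cdot\|^2/2$. It is therefore a bijection of $V$.

Put $\tilde\varphi\doteq\varphi\circ\omega^{-1}$, which is exact, $C^1$, nondecreasing and $[0,1]$-valued. Define the array
$$Y_{in}\doteq\zeta_i-\kappa\theta_n-(n-1).$$
We claim that
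$$q=o+\tilde\varphi[Y].\tag{14}$$
This suffices, since it computes $q$ from $\zeta$, and then $z=(\zeta-\mu)/\kappa$.

Let $A\doteq\kappa X+q$. Its projection on $E$ is $\omega[X]$, so Lemma 5(i) gives $o+\tilde\varphi[A]=q$. The difference $\nu\doteq Y-A$ has entries
$$\nu_{in}=\mu_i-(n-1)-q_{in}.$$
By Lemma 7, these are nonnegative where $q_{in}=1$, nonpositive where $q_{in}=0$, and zero elsewhere. Consequently, $\langle\nu,q'-q\rangle\le0$ for every $q'\in P$.

Consider the convex function $F_{\tilde\varphi}+\langle o-q,\cdot\rangle$. Its gradient vanishes at $A$, so $A$ is a minimizer. Its gradient at any point has the form $q'-q$ with $q'\in P$, so the function is nonincreasing in direction $\nu$. Hence $Y=A+\nu$ is also a minimizer. The gradient vanishes there, which is (14). ■

**Lemma 9** *For $z\in V$, we have $\sigma^N(z)=u+\beta[\zeta]$, where*
$$(N+1)\beta(r)\doteq\begin{cases}r&r\le N+\frac12,\\[1mm]N+1-\dfrac1{4(r-N)}&r\ge N+\frac12.\end{cases}$$

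**Proof** We may assume that $z$ is sorted. Apply monotonicity of $\nabla M$ to $z$ and to $z$ with coordinates $i,j$ swapped. This gives $(\mu_i-\mu_j)(z_i-z_j)\ge0$. Also, $z_i=z_j$ implies $\mu_i=\mu_j$ by symmetry. So $\mu$ and $\zeta$ are sorted too.

Comparing coordinates along $f_j$ in (11), we must show that
$$R_j(\mu)+\chi(R_j(z))=(N+1)\,\beta\big(R_j(\mu)+\kappa R_j(z)\big).\tag{15}$$

**Case 1:** $\kappa R_j(z)\le1/2$. Since $R_j(\mu)\le N$, both sides equal $R_j(\mu)+\kappa R_j(z)$.

**Case 2:** $\kappa R_j(z)>1/2$. Then $R_j(z)>kW$, so $z_1-z_j>W$. By (12), $\mu_j=0$. As $\mu$ is sorted and sums to $N$, we get $R_j(\mu)=N$. Both sides of (15) equal $N+1-1/(4\kappa R_j(z))$. ■

The function $\beta$ is an increasing bijection $[0,\infty)\to[0,1)$ with an exact inverse. By Lemmata 5(iii), 8 and 9, $\sigma^N$ is a bijection $V\to\Delta$. Its inverse first computes $\zeta=Nu+\beta^{-1}[p-u]$ and then applies Lemma 8. The loss is therefore lossless, with the stated operation count.

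To prove (4), let $w\doteq\sigma^g(z)$. Suppose that $\mu_i>Nw_i+1$ for some $i$. Then (10) gives $\theta_{\lceil\mu_i\rceil}>g(w_i)$. For every $j\neq i$, (10) and (12) now yield
$$g(w_j)-g(w_i)=z_j-z_i<g\Big(\frac{\lfloor\mu_j\rfloor+1}N\Big)-g(w_i),$$
so $\mu_j>Nw_j-1$.

Thus the coordinates of $\mu-Nw$ are either all at most $1$ or all at least $-1$. They sum to zero, so in both cases $\frac12\|\mu-Nw\|_1\le k-1$. Since $u+\chi[z]$ is a probability vector, we also have $\frac12\|u+\chi[z]-w\|_1\le1$. Substituting in (11) gives (4).

Finally, (4) at $z=\psi^N(p)$ shows that $\sigma^g(\psi^N(p))\to p$ uniformly. Since $\psi^g$ is continuous, $\psi^N\to\psi^g$ uniformly on compact subsets of $\Delta$. Integrating (4) shows that $F^N-F^N(0)\to F^g-F^g(0)$ locally uniformly. The convergence of the partial losses follows, and Theorem 2 is proved. ■

**Remark:** we do not claim that the trade-off between accuracy and operation count is optimal.

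## 6 Proof of Theorem 3

We first reduce to one variable. Put
$$v\doteq(1,0,\dots,0)-u,\qquad p(a)\doteq\Big(a,\frac{1-a}{k-1},\dots,\frac{1-a}{k-1}\Big).$$
The points of $V$ fixed by all permutations of classes $2,\dots,k$ are the multiples of $v$. The fixed points in $\Delta$ are the $p(a)$ with $0<a<1$. The bijection $\sigma$ commutes with these permutations, trivially so when $k=2$. Hence $\sigma(tv)=p(h(t))$ for a continuous bijection $h:\mathbb R\to(0,1)$.

Let $U(t,a)$ be the first coordinate of $(-tv)\diamond p(a)$. Then $U$ is exact and
$$h(t+s)=U(t,h(s)).\tag{16}$$

**Lemma 10** *The function $h$ has finitely many pieces, each of them a Möbius map.*

**Proof** An exact map is rational on each of finitely many semialgebraic sets covering its domain. Taking $s=0$ in (16) shows that $h$ is piecewise rational, with finitely many pieces.

Let $h$ agree with a rational function $f$ on an open interval $I$. Then $f$ is nonconstant. The set $\{(t,h(s)):s\in I,\ t+s\in I\}$ is open and nonempty. On some nonempty open subset of it, $U$ is a single ratio of polynomials $U_1/U_2$. Therefore
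$$U_2(t,f(s))\,f(t+s)=U_1(t,f(s))$$
holds as an identity of rational functions.

Suppose that $f$ has degree at least $2$. All but finitely many $a\in\mathbb C$ then have two distinct preimages $s,s'\in\mathbb C$ and satisfy $U_2(\cdot,a)\not\equiv0$. For such an $a$, the identity gives $f(t+s)=f(t+s')$ for all $t$. A nonconstant rational function has no nonzero period, so $f$ has degree $1$. ■

We now use the classical fact that a Möbius map is determined by its value and first two derivatives at a point. Indeed, if it is finite at $t_0$, it can be written as
$$t_0+x\ \mapsto\ c+\frac{ax}{1+bx},\qquad a\ne0,$$
and those three quantities are $c$, $a$ and $-2ab$.

If $F$ were three times differentiable, $h$ would be twice differentiable, so adjacent pieces would coincide. Then $h$ would be a single Möbius map. This is impossible, since a nonconstant real Möbius map is unbounded on the real line. The same argument applies to $\underline L$, because $\frac{d}{da}\underline L(p(a))=-h^{-1}(a)$ and $h^{-1}$ is also piecewise Möbius.

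For $k=2$, $h$ is the inverse link as a function of $z_1-z_2$. Symmetry means $h(-t)=1-h(t)$, so a single breakpoint must be at $0$. The left piece has no pole on $(-\infty,0]$ and satisfies $h(-\infty)=0$ and $h(0)=1/2$. It is thus $\varrho/(2\varrho-t)$ for some $\varrho>0$, which is the binary Q-link. ■

**Remark:** for $k\ge3$, we leave open whether a lossless loss that treats the classes asymmetrically can have a third derivative.

## 7 Proof of Theorem 4

Define
$$\Lambda_t\doteq\frac1m\sum_i\Big(F^Q\Big(\frac{v_{ti}}B\Big)-\frac{v_{ti,y_i}}B\Big),\qquad w_{ti}\doteq1-p_{ti,y_i},\qquad\bar w_t\doteq\frac1m\sum_iw_{ti}.$$
We have $\Lambda_0=0$. The surrogate is unbounded below, so we need two estimates: how much it drops in each round, and how far it can have dropped after $T$ rounds.

Fix a round and an example, and omit their indices. Let $a$ be the class predicted by the new weak classifier. Coordinate $a$ of $z=v/B$ increases by $1/B$. Along this step, the gap between the two largest scores changes by at most $1/B$. So the value $s_2'\ge1$ at any intermediate point satisfies
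$$s_2\le s_2'+1/B\le(1+1/B)s_2'.$$
If $p_{(1)}\ge p_{(2)}$ are the two largest probabilities before the step, then
$$1/s_2=c_2=1-p_{(1)}+p_{(2)}\le2(1-p_{(1)})\le2w.$$
By Theorem 1, the norm of the Hessian along the step is therefore
$$\frac1{(s_2')^2}\le\frac1{s_2'}\le2\Big(1+\frac1B\Big)w.$$
Taylor's formula bounds the change in this example's surrogate by
$$-\frac{[\![a=y]\!]-p_a}{B}+\frac{(1+1/B)\,w}{B^2}.$$

The quantity $[\![a=y]\!]-p_a$ is this example's contribution to the left side of (5). Also, $B\ge3/\gamma\ge3$ gives $(1+1/B)/B\le\gamma/2$. Averaging over the sample, we obtain
$$\Lambda_t-\Lambda_{t+1}\ge\frac\gamma{2B}\,\bar w_t.\tag{17}$$

After $T$ rounds, the scores of each example are nonnegative and sum to $T/B$. Hence every $s_j$ is at most $1+T/B$. Since $\sum_{j=2}^k 1/(j(j-1))<1$, (1) gives $\Lambda_T\ge-\log(1+T/B)$.

A misclassified example has $p_{ti,y_i}\le1/2$, so $\mathrm{err}(H_t)\le2\bar w_t$. Summing (17) and using $1/\gamma\le B\le4/\gamma$,
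$$\sum_{t=0}^{T-1}\mathrm{err}(H_t)\le\frac{4B}\gamma\log\Big(1+\frac TB\Big)\le\frac{16}{\gamma^2}\log(1+\gamma T).$$

For the denominators, the numbers $S_j\doteq Bs_j$ are integers in $[B,B+T]$. With the votes sorted, (2) reads
$$p_k=\frac B{kS_k},\qquad p_j-p_{j+1}=\frac{B(v_j-v_{j+1})}{S_jS_{j+1}}.$$
So $k\prod_jS_j\le k(B+T)^k$ is a common denominator. ■

**Remark:** in the binary case, the proof of Nock & Williamson (2019, Theorem 7) uses a uniform bound on the curvature. Under (5), it guarantees a drop of order $\gamma^2\bar w_t^2$ per round, whereas (17) gives order $\gamma^2\bar w_t$. Exponential weights still reduce the training error faster than our bound guarantees, but their link is not exact.
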